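\documentclass[10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\uno{\mathbf 1}
\def\vol{\mathrm{vol}\,}
\def\T{\mathsf{T}}
\def\ep{\varepsilon}
\def\MNG{M_{\mathrm{NG}}}
\def\cY{\mathcal{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Generalized modularity matrices with few large eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be the adjacency matrix of a simple graph, and suppose that a
modularity matrix $A-\sigma vv^\T$ has fewer than $k$ eigenvalues larger than
$\theta\ge0$. We prove that $A$ is the sum of a zero-one block model with at
most $C(\theta)^k$ classes and a remainder whose largest eigenvalue is bounded
by a polynomial in $\theta$ alone. Exponentially many classes can be necessary.
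For $\theta<\sqrt2-1$ the remainder is explicit and negative semidefinite.
We deduce that, for fixed $k$ and $\theta<\sqrt2-1$, Newman--Girvan modularity
can be maximized exactly in polynomial time. The same holds for every fixed
$\theta<1$ if the number of communities is also fixed. The problem is NP-hard
for $\theta=1$, already with $k=1$ and three communities, and it is W[1]-hard
in $k$ for $\theta=0$.
\end{abstract}

\begin{keyword}
Community detection, modularity matrix, inertia, block model.
\MSC 05C50, 15A18, 05C75, 68Q25
\end{keyword}
\end{frontmatter}

\section{Introduction}

Suppose that we are given a network and one piece of spectral information:
only a few eigenvalues of its modularity matrix are positive. What does the
network look like, and can we find its best division into communities?

Newman \cite{Newman} observed that the number of positive eigenvalues limits the
number of communities. Fasino and Tudisco proved this in \cite{FT14}, and in
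\cite{FT15} they extended it to generalized modularity matrices, a class that
covers several common quality functions. These results describe neither
the graph nor a way to compute its communities. To our knowledge, the graphs
have been described only when the Newman--Girvan matrix has at most one
positive eigenvalue.

Here we answer both questions for simple graphs and any fixed number of positive
eigenvalues. More generally, we assume that fewer than $k$ eigenvalues exceed a
threshold $\theta\ge0$. Our main result states that a combinatorial object
accounts for the exceptional eigenvalues. The nodes can be sorted into at most
$C(\theta)^k$ classes, and each pair of classes can be declared joined or
not, so that the difference between the adjacency matrix and this ideal pattern
has largest eigenvalue at most $(\theta+2)^c$. The exponent $c$ is absolute, so
this bound depends neither on $k$ nor on the size of the graph. When
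$\theta<\sqrt2-1$ the difference consists of disjoint signed cliques.

Two sharp thresholds for Newman--Girvan modularity follow. First, the number of
eigenvalues above $\theta$ bounds the size of the partitions considered in
\cite[Sect.\ 6]{FT15} if and only if $\theta<\sqrt2-1$. Second, the best
partition into a fixed number of communities can be found in polynomial time for
fixed $k$ and $\theta<1$, while finding the best partition into three is
NP-hard for $\theta=1$. Below the first threshold the number of communities
need not be fixed.

After fixing notation, we review earlier work in Section \ref{sec:motivations}.
Section \ref{sec:main} constructs the block model and Section \ref{sec:rem}
studies the remainder. Section \ref{sec:count} concerns the number of modules,
and Section \ref{sec:opt} the complexity of finding them. The last section
lists what is left open.

\subsection{Notations and preliminaries}

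Graphs are finite and simple, that is, undirected, unweighted and without loops.
A graph $G$ has node set $V=\{1,\dots,n\}$, adjacency matrix $A=(a_{ij})$,
degree vector $d=A\uno$ and volume $\vol G=\uno^\T d$. We also use the following
conventions.
\begin{itemize}
\item $\uno_S$ is the characteristic vector of $S\subseteq V$, and
$J=\uno\uno^\T$.
\item A set of nodes is \emph{homogeneous} if it is a clique or an independent
set. Every node counts as a non-neighbour of itself.
\item For symmetric $X$, $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ are the
eigenvalues, and $\nu_\theta(X)$ is the number of those larger than $\theta$.
We write $X\preceq Y$ if $Y-X$ is positive semidefinite.
\end{itemize}
Besides the theorems of Weyl, Sylvester and Gershgorin and the Schur product
theorem, we rely on the following results.
\begin{itemize}
\item[(F1)] (Erd\H os and Hajnal \cite{EH}; see also \cite{APS})
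For every $\ell$ there is $c$ such that, for all $m$, a graph with at least
$m^c$ nodes has a homogeneous set of $m$ nodes, unless it contains an induced
copy of $K_\ell$ together with $\ell$ isolated nodes.
\item[(F2)] (Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ})
There are absolute constants $\gamma,\delta_0>0$ such that a graph with average
degree $\delta\ge\delta_0$ and least eigenvalue at least $-\delta^\gamma$ has a
clique of at least $\sqrt\delta$ nodes.
\item[(F3)] (Vijayakumar \cite{Vij}; see also \cite{JP})
A symmetric matrix with diagonal entries $2$ and other entries in $\{0,\pm1\}$
is positive semidefinite if all its principal submatrices of order at most $10$
are.
\item[(F4)] (Witt; see \cite[Ch.\ 4]{CS})
A positive definite integral lattice generated by vectors of squared length $1$
or $2$ is an orthogonal sum of lattices $\mathbb Z,A_m,D_m,E_6,E_7,E_8$. Hence
it embeds in an orthogonal sum of some $\mathbb Z^N$ and copies of $E_8$.
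\end{itemize}

\section{Motivations and overview}\label{sec:motivations}

Following \cite{FT15}, a \emph{generalized modularity matrix} of $G$ has the
form
$$ M=A+W-\sigma vv^\T , $$
with $W$ diagonal, $\sigma>0$, and $v\neq0$ nonnegative. We put
$Q(S,T)=\uno_S^\T M\uno_T$ and $Q(S)=Q(S,S)$. A \emph{module} is a set with
$Q(S)>0$, and a \emph{leading module} is one that maximizes $Q$. The modularity
of a partition is the sum of $Q$ over its parts. The Newman--Girvan matrix is
$\MNG=A-dd^\T/\vol G$.

\subsection{Graphs with few positive eigenvalues}

The line spanned by $\uno$ and the hyperplane $d^\T x=0$ are orthogonal for the
quadratic forms of both $A$ and $\MNG$. The two forms agree on the hyperplane,
while $\uno^\T A\uno>0$ and $\MNG\uno=0$. Therefore
\begin{equation}\label{eq:inertia}
\nu_0(\MNG)=\nu_0(A)-1 .
\end{equation}
A connected graph has $\nu_0(\MNG)=0$ exactly when it is complete multipartite
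\cite{Bolla,MS}. The next case, $\nu_0(A)=2$, already requires a long
classification \cite{Duan}. Negative eigenvalues behave differently.
Torga\v sev \cite{Tor} proved that, up to duplication of nodes, only finitely
many graphs have a given number of them. Complete graphs show that this fails
for positive eigenvalues.

\subsection{Positive thresholds}

Positive thresholds arise from the diagonal term. For instance, the matrix of
Arenas, Fern\'andez and G\'omez \cite{AFG} with resolution parameter $-\theta$
has $W=-\theta I$. Graphs with $\lambda_2(A)\le(\sqrt5-1)/2$ were recently
classified in \cite{CCSL}. Chen, Cha and Shan \cite{CCS} proved that a graph
with a clique of $90$ nodes has $\lambda_2(A)\le1$ if and only if
$A-bb^\T\preceq I$, for a specific vector $b$. Theorem \ref{thm:global}(b) is a
statement of the same kind for any number of exceptional eigenvalues, with no
assumption on cliques.

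The closest general theory is that of Hoffman \cite{Hof} for graphs with bounded
least eigenvalue. It is surveyed in \cite{KCY} and extended to signed graphs in
\cite{CKLY}. After complementation, it describes the graphs for which
$\lambda_1(A-J)$ is bounded. In our terms this is a block model with one class.

\subsection{Exact maximization}

Maximizing modularity is NP-hard \cite{Brandes}. Meeks and Skerman \cite{Meeks}
proved that it is fixed-parameter tractable in the vertex cover number. That
number is an upper bound for $\nu_0(A)$, but it can be arbitrarily large when
$\nu_0(A)=1$. We show that a bound on the smaller parameter still gives a
polynomial algorithm, although the degree of the polynomial must then grow,
unless $\mathrm{FPT}=\mathrm{W}[1]$.

\subsection{Types and block models}

\begin{definition}
Let $k\ge1$ and $\theta\ge0$. A generalized modularity matrix $M$ has
\emph{type} $(k,\theta)$ if $\nu_\theta(M-W)<k$.
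\end{definition}

This holds if $W=O$ and fewer than $k$ eigenvalues of $M$ exceed $\theta$. It
also holds if $-\theta I\preceq W$ and $M$ has fewer than $k$ positive
eigenvalues. By Weyl's inequalities, type $(k,\theta)$ implies
\begin{equation}\label{eq:hyp}
\nu_\theta(A)\le k .
\end{equation}
Our construction uses only \eqref{eq:hyp}, so the same block model serves all
modularity measures of a given type.

\begin{definition}
A \emph{block model with $t$ classes} is a symmetric zero-one matrix $L$ for
which $V$ can be partitioned into $t$ classes so that $L_{ij}$ depends only on
the classes of $i$ and $j$. This includes the case $i=j$.
\end{definition}

Such a matrix has rank at most $t$. Hence, if $\lambda_1(A-L)\le g$ for some
$g\geq0$, then every generalized modularity matrix of $G$ has type $(t+1,g)$.
The next two sections prove a converse.

\section{Block models from few eigenvalues}\label{sec:main}

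Fix $\theta\ge0$ and an integer $r\ge3$, and assume \eqref{eq:hyp}. Put
$B=A-\theta I$ and $\tau=\theta+1$. Thus $B$ is not positive definite on any
subspace of dimension $k+1$. Call a quantity \emph{moderate} if it is at most
$C^k$, where $C$ depends only on $\theta$ and $r$. Sums, products and fixed
powers of moderate quantities are moderate.

Given a partition of its index set, a vector is \emph{balanced} if it sums to
zero on each part. We first find a partition for which $B$ is nonpositive on
sparse balanced vectors. We then attach to almost every node a large homogeneous
set in the same part. The block model records the adjacencies that these sets
predict.

Consider all symmetric matrices of order at most $2r$ with entries in
$\{0,1,-\theta\}$, and all partitions of their indices. The maxima of the
quadratic forms on balanced unit vectors form a finite set. Let $\ep\in(0,1]$ be
a lower bound for its positive members. Fix an integer $\ell>2\tau/\ep$ and put
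$R=2r\ell$. These numbers depend only on $\theta$ and $r$.

\begin{lemma}\label{lem:cells}
There is a partition of $V$ into $P\le kR+2^{kR}$ parts such that
$y^\T By\le0$ for every balanced $y$ with at most $R$ nonzero entries.
\end{lemma}

\begin{proof}
Given $U\subseteq V$, make each node of $U$ a singleton and group the other
nodes by their neighbourhoods in $U$. If $y$ is balanced for this partition,
then both $y$ and $By$ vanish on $U$. Start with $U=\emptyset$. As long as some
vector $y$ violates the claim, add its support to $U$. The vectors found in this
way satisfy $y_s^\T By_s>0$ and $y_s^\T By_{s'}=0$ for $s\ne s'$. Hence there
are at most $k$ of them, and $|U|\le kR$ at the end.
\end{proof}

We fix this partition and call its parts \emph{cells}. No cell contains an
induced $K_\ell$ together with $\ell$ isolated nodes. Indeed, the vector equal
to $1$ on the former and $-1$ on the latter would give
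$y^\T By=\ell(\ell-1)-2\ell\theta>0$. So (F1) applies to all subsets of cells,
with an exponent $c_1$ that depends only on $\theta$ and $r$.

Put $D=\lceil2\tau(k+\theta)(k+1)\rceil$. A set $Y$ is \emph{good} if every node
of the graph has at most $D$ neighbours or at most $D$ non-neighbours in $Y$.

\begin{lemma}\label{lem:atoms}
Every homogeneous set $Y$ can be partitioned into at most $2^k$ good sets.
\end{lemma}

\begin{proof}
For $i\notin Y$, let $b_i\in\mathbb R^Y$ be the orthogonal projection of the row
$(a_{ij})_{j\in Y}$ on $\uno^\perp$. Given $k+1$ nodes outside $Y$, we claim that
some unit vector $x$ supported on them satisfies
\begin{equation}\label{eq:dep}
\Big\|\sum_ix_ib_i\Big\|^2\le\tau(k+\theta).
\end{equation}
For any $x$ supported on these nodes, put $z=\sum_ix_ib_i$, extended by zero
outside $Y$. Then $x^\T Bx\ge-(k+\theta)\|x\|^2$ and $x^\T Bz=\|z\|^2$. Also
$z^\T Bz\ge-\tau\|z\|^2$, because $Y$ is homogeneous and $z\perp\uno$. Hence
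$$ (x+z/\tau)^\T B(x+z/\tau)\ge\|z\|^2/\tau-(k+\theta)\|x\|^2 . $$
If the claim failed, $B$ would be positive definite on a subspace of dimension
$k+1$.

If the vectors $b_i$ span a space of dimension at most $k$, select a basis among
them. Otherwise select $k$ of them that span a parallelotope of largest volume.
Suppose that $b_j$ has distance $\delta>0$ from the span of the selected
vectors. By maximality of the volume, each of these $k+1$ vectors has distance
at least $\delta$ from the span of the other $k$. So the left side of
\eqref{eq:dep} is at least $\delta^2\max_ix_i^2\ge\delta^2/(k+1)$, and
$\delta^2\le D/2$.

Partition $Y$ according to adjacency with the selected nodes. Each row
$(a_{ij})_{j\in Y}$ with $i\notin Y$ is within squared distance $D/2$ of a
vector that is constant on the parts. If the row has $\alpha$ ones and $\beta$
zeros on a part, that part contributes at least
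$\alpha\beta/(\alpha+\beta)\ge\min\{\alpha,\beta\}/2$ to the squared distance.
Thus $\min\{\alpha,\beta\}\le D$. For $i\in Y$ this is clear by homogeneity.
\end{proof}

A \emph{core} is a good homogeneous set with more than $4D$ nodes. Subsets of
good sets are good. So for $m>4D$, every homogeneous set of $2^km$ nodes
contains a core of exactly $m$ nodes. For a core $Y$, let $a(i,Y)\in\{0,1\}$ be
the majority value of $a_{ij}$ over $j\in Y$. The function $i\mapsto a(i,Y)$ on
$V$ is the \emph{profile} of $Y$.

The next lemma holds in any graph and for any integer $D\ge1$. Its first part is
the familiar argument on pairs of good sets used for stable regularity
\cite{MSh}.

\begin{lemma}\label{lem:sample}
{\rm(a)} For any two cores $Y,Z$ there is a number $a(Y,Z)=a(Z,Y)\in\{0,1\}$
such that $a(i,Z)=a(Y,Z)$ for all but at most $2D$ nodes $i\in Y$.

{\rm(b)} Let $U\subseteq V$, and let $Y_1,\dots,Y_N$ be cores, not necessarily
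distinct, with more than $4D(N+|U|)$ nodes each. There are distinct nodes
$z_s\in Y_s\setminus U$ such that $a_{iz_s}=a(i,Y_s)$ for $i\in U$, and
$a_{z_sz_{s'}}=a(Y_s,Y_{s'})$ for $s\ne s'$.
\end{lemma}

\begin{proof}
(a) The function $a(\cdot,Z)$ takes some value at least $2D+1$ times on $Y$,
and so does $a(\cdot,Y)$ on $Z$. Any two such values agree. Otherwise $A$ would
have a square submatrix of order $2D+1$ with at most $D$ zeros in each row and
at most $D$ ones in each column, or conversely, which is impossible.

(b) Choose the nodes in turn. In $Y_s$, discard the at most $2DN$ nodes that are
exceptional in (a) for some $Y_{s'}$. For each $i$ that lies in $U$ or was chosen
earlier, discard $i$ and the at most $D$ nodes $j$ with $a_{ij}\ne a(i,Y_s)$. At
most $4D(N+|U|)$ nodes are discarded, and any remaining node can serve as $z_s$.
\end{proof}

Note that $a(Y,Y)$ is $1$ for a clique and $0$ for an independent set. Also,
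$a(Y,Z)$ depends on $Y$ only through its profile. Fix the moderate number
$$ m_0=1+4D\big(R+(2^k+1)(2^kD+1)+(2^k+1)^2\big). $$
A core is \emph{large} if it lies in a cell and has at least $m_0$ nodes. Extend
$B$ to a symmetric matrix $\tilde B$, indexed by the nodes and the large cores,
by setting $\tilde B_{iY}=a(i,Y)$ and $\tilde B_{YZ}=a(Y,Z)$. Each core is
assigned to the cell that contains it. The averaging in the next proof is
modelled on the limit theorem of Hoffman and Ostrowski; see \cite{KCY}.

\begin{lemma}\label{lem:ext}
If $x$ is balanced and has at most $2r$ nonzero entries, then
$x^\T\tilde Bx\le0$.
\end{lemma}

\begin{proof}
Otherwise there is such a unit vector with $x^\T\tilde Bx\ge\ep$. Apply Lemma
\ref{lem:sample}(b), taking as $U$ the nodes in the support of $x$ and listing
each core in the support $\ell$ times. Spread each entry $x_Y$ evenly over the
$\ell$ nodes chosen from $Y$. We obtain a balanced vector $y$ on $V$ with at
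most $R$ nonzero entries, and
$$ y^\T By=x^\T\tilde Bx-\sum_Yx_Y^2\,\frac{a(Y,Y)+\theta}{\ell}
\ge\ep-\frac\tau\ell>0 . $$
This contradicts Lemma \ref{lem:cells}.
\end{proof}

Call two large cores $Y,Z$ in the same cell \emph{similar} if
$a(Y,Y)=a(Y,Z)=a(Z,Z)$.

\begin{lemma}\label{lem:profiles}
Similarity is an equivalence relation. In any cell, all large cores that are
cliques are similar. The cores of one similarity class have at most $2^k$
different profiles.
\end{lemma}

\begin{proof}
For two cliques, Lemma \ref{lem:ext} with coefficients $(1,-1)$ gives
$2-2a(Y,Z)\le0$. For independent cores with $a(Y,Z)=a(Y',Z)=0$, the coefficients
$(1,1,-2)$ on $Y,Y',Z$ give $2a(Y,Y')\le0$. This proves the first two claims.

Suppose that $2^k+1$ similar cores have different profiles. For each pair of
them, put into $U$ a node on which the two profiles differ. Use Lemma
\ref{lem:sample}(b) to choose a sample of $2^kD+1$ nodes from each core. The
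union of the samples is homogeneous, so it splits into at most $2^k$ good sets.
Each sample has at least $D+1$ nodes in one of these sets, and for two samples
the set is the same. The corresponding node of $U$ has more than $D$ neighbours
and more than $D$ non-neighbours in that good set, a contradiction.
\end{proof}

We can now prove the main result in its local form, in which the threshold
$\theta$ is preserved exactly.

\begin{theorem}\label{thm:main}
For every $\theta\ge0$ and $r\ge3$ there is a constant $C$ with the following
property. If a simple graph has a generalized modularity matrix of type
$(k,\theta)$, then there is a block model $L$ with at most $C^k$ classes such
that every principal submatrix of $A-L$ of order at most $r$ has largest
eigenvalue at most $\theta$.
\end{theorem}

\begin{proof}
Say that a node $i$ \emph{matches} a large core $Y$ \emph{on} a family
$\mathcal Z$ of cores if $i$ and $Y$ lie in the same cell and $a(i,Z)=a(Y,Z)$
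for all $Z\in\mathcal Z$. Lemma \ref{lem:sample}(a) gives the following.
\begin{itemize}
\item[$(*)$] If $Y,Y'$ are large cores with the same cell and the same profile,
and $|Y'|>2D|\mathcal Z|$, then some node of $Y'$ matches $Y$ on $\mathcal Z$.
\end{itemize}

\emph{Cliques.} Put $m_1=m_0+2^{k+1}DP$. In each cell, consider the cores that
are cliques of $m_1$ nodes, and keep one for each profile. Let $\cY_1$ be the
family of all kept cores. By Lemma \ref{lem:profiles}, $|\cY_1|\le2^kP$. Let
$V_1$ be the set of nodes that match a member of $\cY_1$ on $\cY_1$. By $(*)$,
each core considered meets $V_1$. Hence no cell has a clique of $n_1=2^km_1$
nodes outside $V_1$.

\emph{Independent sets.} Put $m_2=m_0+2^{k+2}Dn_1P$. In each cell, consider the
independent cores of $m_2$ nodes that avoid $V_1$, and keep one for each
profile. Let $\cY_2$ be the family of these cores. In one cell they fall into
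fewer than $n_1$ similarity classes, since otherwise Lemma \ref{lem:sample}(b)
would give a clique of $n_1$ nodes outside $V_1$. So $|\cY_2|\le2^kn_1P$, and
the family $\cY=\cY_1\cup\cY_2$ satisfies $2D|\cY|<m_2$.

Let $V_2$ be the set of nodes outside $V_1$ that match a member of $\cY_2$ on
$\cY$, and let $V_3=V\setminus(V_1\cup V_2)$. By $(*)$, each independent core
considered meets $V_2$. Thus no cell has a homogeneous set of $2^km_2$ nodes
within $V_3$. By (F1), $|V_3|\le P(2^km_2)^{c_1}$, which is moderate.

\emph{The model.} For $i\in V_1\cup V_2$, fix a core $Y_i$ that $i$ matches as
in the definition of $V_1$ or $V_2$. Put $L_{ij}=a_{ij}$ if $i$ or $j$ lies in
$V_3$, and otherwise put
$$ L_{ij}=a(i,Y_j)+a(j,Y_i)-a(Y_i,Y_j). $$
If $j\in V_1$, or if $i,j\in V_2$, then $a(i,Y_j)=a(Y_i,Y_j)$ and so
$L_{ij}=a(j,Y_i)$. By symmetry this covers all cases, and $L$ is a zero-one
matrix.

Let $e_i$ and $e_Y$ denote coordinate vectors. For $i,j\in V_1\cup V_2$ we have
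$$ (B-L)_{ij}=(e_i-e_{Y_i})^\T\tilde B\,(e_j-e_{Y_j}). $$
A linear combination of at most $r$ vectors $e_i-e_{Y_i}$ is balanced and has at
most $2r$ nonzero entries. Lemma \ref{lem:ext} therefore gives the eigenvalue
bound on $V_1\cup V_2$. The rows of $A-L$ indexed by $V_3$ vanish and
$\theta\ge0$, so the bound holds on all of $V$.

\emph{The classes.} The \emph{signature} of $i\in V_1\cup V_2$ consists of the
core $Y_i$, the values $a(i,Y)$ for $Y\in\cY$, and the values $a_{ij}$ for
$j\in V_3$. Group the nodes of $V_1\cup V_2$ by signature, and make each node of
$V_3$ a singleton. Then $L$ is a block model with these classes.

It remains to count signatures. Put $m_3=4D+2+2D|\cY|+D|V_3|$. Suppose that at
least $(2^km_3)^{c_1}$ nodes have the same core $Y_i$ and pairwise different
signatures. They lie in one cell, so by (F1) and Lemma \ref{lem:atoms} they
include a core $Z$ of $m_3$ nodes. All but at most $2D|\cY|+D|V_3|$ nodes
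$i\in Z$ satisfy $a(i,Y)=a(Z,Y)$ for all $Y\in\cY$ and $a_{ij}=a(j,Z)$ for all
$j\in V_3$. Two nodes of $Z$ then have the same signature, a contradiction. So
there are at most $|V_3|+|\cY|(2^km_3)^{c_1}$ classes, a moderate number.
\end{proof}

\section{The remainder}\label{sec:rem}

We now pass from small submatrices of $A-L$ to the whole matrix. The following
lemma is Hoffman's argument \cite{Hof}, with (F2) in place of Ramsey's theorem.
This is our only use of (F2), and its only purpose is to make the bound
polynomial.

\begin{lemma}\label{lem:hof}
There is an absolute constant $c_2$ such that for every $\lambda\ge1$ there is
an integer $r$ with the following property. If all induced subgraphs of a graph
$\Gamma$ on at most $r$ nodes have least eigenvalue at least $-\lambda$, then
$\Gamma$ has least eigenvalue at least $-(\lambda+1)^{c_2}$.
\end{lemma}

\begin{proof}
In this proof put $D=\lfloor2\lambda^2\rfloor+1$ and $m=4D(2D+1)+1$. By
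Tur\'an's theorem, $\rho$ nodes with no independent $D$-set induce average
degree at least $\rho/D-1$. So by (F2) there is an integer $\rho>2D$, bounded by
an absolute power of $\lambda+1$, such that for $r=\rho$ any $\rho$ nodes of
$\Gamma$ contain an independent $D$-set or an $m$-clique.

The graph $\Gamma$ has no induced star $K_{1,D}$, whose least eigenvalue is
$-\sqrt D$. No node has $D$ neighbours and $D$ non-neighbours in a clique.
Indeed, the vector with value $1$ on the former, $-1$ on the latter and
$-\sqrt{2D}$ on the node would have Rayleigh quotient below $-\sqrt{D/2}$. Hence
every $m$-clique $Y$ is a core, and Lemma \ref{lem:sample} applies in $\Gamma$.
Put $T(Y)=\{i:a(i,Y)=1\}\supseteq Y$.

If $a(Y,Z)=1$ then $T(Y)=T(Z)$. Otherwise, choosing $D$ nodes from each core by
Lemma \ref{lem:sample}(b) would give a clique of the kind just excluded. In
particular, $Z\subseteq T(Y)$ implies $T(Z)=T(Y)$. Let $T_1,T_2,\dots$ be the
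distinct sets $T(Y)$. A node lies in fewer than $D$ of them, since otherwise
Lemma \ref{lem:sample}(b) gives an induced $K_{1,D}$. Any $D$ nodes of $T(Y)$
have a common neighbour in $Y$, as $m>D^2$, so they are not independent.

Thus any $\rho$ nodes inside one $T_s$, or inside one neighbourhood, contain an
$m$-clique $Z$. By considering $T(Z)$ we obtain three bounds:
\begin{itemize}
\item a node of $T_s$ has fewer than $\rho$ non-neighbours in $T_s$;
\item $|T_s\cap T_{s'}|<\rho$ for $s\ne s'$;
\item a node has fewer than $\rho$ neighbours that share no $T_s$ with it.
\end{itemize}
So the adjacency matrix of $\Gamma$ differs from the positive semidefinite
matrix $\sum_s\uno_{T_s}\uno_{T_s}^\T$ in at most $(D+D^2+1)\rho$ entries of each
row, and by at most $D$ in each entry. By Gershgorin's theorem its least
eigenvalue is at least $-3D^3\rho$.
\end{proof}

\begin{theorem}\label{thm:global}
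There is an absolute constant $c$ such that the following holds. Let a simple
graph have a generalized modularity matrix of type $(k,\theta)$. If $r$ is large
enough in terms of $\theta$ alone, the block model $L$ of Theorem \ref{thm:main}
has these properties.
\begin{itemize}
\item[\rm(a)] $\lambda_1(A-L)\le(\theta+2)^c$.
\item[\rm(b)] If $\theta\le1$, then $\lambda_1(A-L)\le1$.
\item[\rm(c)] If $\theta<\sqrt2-1$, then
$$ A=L-\sum_hs_hs_h^\T , $$
where the vectors $s_h\in\{0,\pm1\}^n$ have pairwise disjoint supports.
\end{itemize}
\end{theorem}

\begin{proof}
Put $E=A-L$. Its entries lie in $\{0,\pm1\}$, and its diagonal entries in
$\{0,-1\}$.

(a) Let $S$ be the off-diagonal part of $-E$. Write $S=S^+-S^-$, where $S^\pm$
are zero-one matrices with disjoint supports, and put $|S|=S^++S^-$. The
principal submatrices of $\tau I+S$ of order at most $r$ are positive
semidefinite. By the Schur product theorem, so are those of $\tau^2I+|S|$. The
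matrix
$$ \begin{pmatrix}S^+&S^-\\S^-&S^+\end{pmatrix} $$
is the adjacency matrix of a simple graph $\Gamma$ and is orthogonally similar
to $|S|\oplus S$. The same is true after restricting $S$ to any set of nodes.
Hence Lemma \ref{lem:hof} applies to $\Gamma$ with $\lambda=\tau^2$, and
$\lambda_1(E)\le\lambda_1(-S)\le(\tau^2+1)^{c_2}$.

(b) The matrix $F=I-E$ has diagonal entries $1$ or $2$. For each $i$ with
$F_{ii}=1$, add a new coordinate vector $f_i$, and extend the form to
$F\oplus I$. Replace the basis vectors $e_i,f_i$ by $e_i+f_i$ and $e_i-f_i$. In
the new basis the form has diagonal entries $2$ and other entries in
$\{0,\pm1\}$. For $r\ge10$ it is positive semidefinite on the span of any ten
basis vectors. By (F3), $F$ is positive semidefinite.

(c) If $E_{ij}\ne0$ with $i\ne j$, then $E_{ii}=-1$. Otherwise the submatrix on
$\{i,j\}$ would have an eigenvalue at least $(\sqrt5-1)/2>\theta$. Now let
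$i,j,l$ be distinct with $E_{ij}E_{jl}\ne0$. The vector
$(E_{ij},\sqrt2,E_{jl})$ on these nodes has Rayleigh quotient
$$ \sqrt2-1+\tfrac12E_{ij}E_{jl}E_{il}, $$
so $E_{ij}E_{jl}E_{il}=-1$. Hence each nonzero irreducible diagonal block of $E$
has no zero entries, and equals $-ss^\T$ for any of its columns $s$.
\end{proof}

\begin{remark}
Exponentially many classes are needed, even for $\theta=0$ and any bound on
$\lambda_1(A-L)$ that is independent of $n$. Join each $i\in\{1,\dots,k\}$ to
the nonempty subsets $T\subseteq\{1,\dots,k\}$ containing it, and replace every
node of this bipartite graph by $N$ independent copies. Then $\nu_0(A)=k$, so
$\MNG$ has type $(k,0)$ by \eqref{eq:inertia}. Suppose that $L$ has fewer than
$2^k-1$ classes. Each original node $u$ has a set $X_u$ of
$m=\lfloor N/2^k\rfloor$ copies within one class. Two subsets $T\ne T'$ use the
same class, and we may take $i\in T\setminus T'$. The vector
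$\uno_{X_T}-\uno_{X_{T'}}$ lies in the kernel of $L$. Adding $\uno_{X_i}$ to it
gives a vector whose Rayleigh quotient for $A-L$ is at least $m/3$.
\end{remark}

\begin{remark}
The bound in (a) must grow at least quadratically. Let $H$ be the adjacency
matrix of a connected bipartite $\Delta$-regular Ramanujan graph, $\Delta\ge3$;
such graphs exist with $n\to\infty$ \cite{MSS}. For $A=J-I-H$, the matrix $\MNG$
has type $(2,\theta)$ with $\theta=2\sqrt{\Delta-1}-1$. Suppose that $L$ has
boundedly many classes and $\lambda_1(A-L)\le g$. The zero-one matrix $J-L$ then
has norm at most $g+\Delta+1$, and hence boundedly many ones in each row. Being a
block model, it has boundedly many nonzero rows. The alternating eigenvector of
$H$ now gives $g\ge\Delta-1-o(1)=(\theta+1)^2/4-o(1)$.
\end{remark}

\section{Large eigenvalues and number of modules}\label{sec:count}

Call a partition of $V$ \emph{separated} if its parts $S_i$ are modules and
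$Q(S_i,S_j)<0$ for $i\ne j$. Fasino and Tudisco \cite[Sect.\ 6]{FT15} proved
that, if $M\uno=0$, a separated partition has at most $\nu_0(M)+1$ parts. We can
now say exactly which eigenvalues may be ignored if some bound is to remain.

\begin{theorem}\label{thm:count}
Let $0\le\theta<\sqrt2-1$, and let $M$ be a generalized modularity matrix of a
simple graph, of type $(k,\theta)$ and with $W\preceq O$. Then
$\nu_0(M)\le C^k$, where $C$ depends only on $\theta$. If also $M\uno=0$, every
separated partition has at most $C^k+1$ parts.

In contrast, there are connected graphs for which $\MNG$ has type
$(3,\sqrt2-1)$ and which have separated partitions with arbitrarily many parts.
\end{theorem}

\begin{proof}
Theorem \ref{thm:global}(c) gives $M\preceq L$, and $L$ has rank at most $C^k$.
The bound on the number of parts follows from the result just quoted.

For the last claim let $N\ge2$. Take a clique on $x_1,\dots,x_N$ and a disjoint
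clique on $y_1,z_1,\dots,y_N,z_N$, and join $x_i$ to $y_i$ and $z_i$. With
$L=J\oplus J$ we have $\lambda_1(A-L)=\sqrt2-1$, which gives the type. Each set
$S_i=\{x_i,y_i,z_i\}$ has degree sum $5N+1$. Hence
$$ Q(S_i)=6-\frac{5N+1}{N}>0,\qquad
Q(S_i,S_j)=5-\frac{5N+1}{N}<0\quad(i\ne j).\qedhere $$
\end{proof}

\section{Exact maximization of modularity}\label{sec:opt}

An ordering of $V$ has \emph{width} at most $w$ if, for every initial segment
$X$, the submatrix of $A$ with rows in $V\setminus X$ and columns in $X$ has
rank at most $w$ over the field with two elements. Jeong, Kim and Oum \cite{JKO}
proved that, for fixed $w$, such an ordering can be found in polynomial time
whenever one exists. Thus our algorithm need not compute the block model.

\begin{lemma}\label{lem:width}
Let $0\le\theta<1$. A simple graph with a generalized modularity matrix of type
$(k,\theta)$ has an ordering of width at most $C^k$, where $C$ depends only on
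$\theta$.
\end{lemma}

\begin{proof}
Choose $r\ge10$ so large that $2\cos(\pi/(r+1))-1>\theta$ and Theorem
\ref{thm:global} applies. Then $I+L-A$ is the Gram matrix of vectors $g_i$,
$i\in V$, of squared length $1$ or $2$. By (F4) we may assume that each $g_i$
either lies in one of several orthogonal copies of $E_8$, or has the form
$\pm e_\alpha$ or $\pm e_\alpha\pm e_\beta$ in a further orthogonal summand
$\mathbb Z^N$.

Join two coordinates of $\mathbb Z^N$ if some $g_i$ uses both. This graph has no
path with $r$ edges, since such a path would give a principal submatrix of $A-L$
of order $r$ with eigenvalue $2\cos(\pi/(r+1))-1$. Take a depth-first search
forest, and number the coordinates in order of discovery. Every edge joins a
coordinate to one of its ancestors. Every coordinate has at most $r$ ancestors,
itself included.

List first the nodes with $g_i\in\mathbb Z^N$, in order of their last nonzero
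coordinate. Then list the other nodes, one copy of $E_8$ at a time. Consider an
initial segment that ends with a node whose last coordinate is $\beta$. A
coordinate $\alpha$ used both inside and outside the segment satisfies
$\alpha\le\beta$ and is an ancestor of some $\beta'\ge\beta$. The descendants of
$\alpha$ form an interval, so $\alpha$ is an ancestor of $\beta$. There are at
most $r$ such coordinates. Any longer segment shares at most one copy of $E_8$
with its complement.

In both cases the off-diagonal block of the Gram matrix has rank at most $r$.
So the corresponding block of $A$ has real rank at most $\mathrm{rank}\,L+r$,
and its rank modulo $2$ is no larger.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $k$ and $\theta\ge0$. Consider simple graphs with a generalized modularity
matrix $M$ of type $(k,\theta)$, where $W$ and $\sigma$ are rational and $v$ is
an integer vector given in unary.
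\begin{itemize}
\item[\rm(a)] If $\theta<1$, a set maximizing $Q$ can be found in polynomial
time. So can a best partition into at most $p$ parts, for every fixed $p$.
\item[\rm(b)] If $\theta<\sqrt2-1$, $W\preceq O$ and $M\uno=0$, a best partition
among all partitions can be found in polynomial time.
\end{itemize}
In particular, Newman--Girvan modularity can be maximized in polynomial time on
simple graphs for which $\MNG$ has a bounded number of positive eigenvalues.
\end{theorem}

\begin{proof}
(a) Compute an ordering of width at most $w=C^k$. In this order, assign each
node to one of $S_1,\dots,S_p$. When maximizing $Q(S)$, take $p=1$ and allow
nodes to stay unassigned.

The \emph{state} of an assignment of an initial segment records, for each $h$,
the integer $v^\T\uno_{S_h}$ and the restriction of $A\uno_{S_h}$ to the later
nodes. Those nodes have at most $2^w$ different neighbourhoods in the segment.
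So the number of states is at most
$$ \big((n+1)^{2^w}(v^\T\uno+1)\big)^p . $$
The state and the assignment of the next node determine both the next state and
the increase of $\sum_hQ(S_h)$. It therefore suffices to keep one best
assignment for each reachable state.

(b) Take a best partition with as few parts as possible. Then $Q(S_i,S_j)<0$ for
$i\ne j$, since otherwise two parts could be merged. If there are at least two
parts, $M\uno=0$ gives $Q(S_i)>0$, so the partition is separated. By Theorem
\ref{thm:count} we may apply (a) with $p$ depending only on $k$ and $\theta$.
\end{proof}

Part (a) does not extend to $\theta=1$, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Maximizing Newman--Girvan modularity is NP-hard on simple regular graphs with
$\lambda_1(\MNG)\le1$. This holds both over all partitions and over partitions
into at most three parts.
\end{theorem}

\begin{proof}
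It is NP-complete to decide whether the edges of a cubic graph split into three
perfect matchings \cite{Holyer}. Take a cubic graph with $N$ nodes, $n=3N/2$
edges and node-edge incidence matrix $X$. Let $G$ be the complement of its line
graph. Then $G$ is regular of degree $n-5$, and
$$ \MNG=I-X^\T X+\tfrac5nJ . $$
Since $X^\T X\uno=6\,\uno$, we have $\frac6nJ\preceq X^\T X$, so
$\MNG\preceq I$.

Let $S$ be a nonempty set of edges and put $\alpha=2|S|/N$. The vector $X\uno_S$
has nonnegative integer entries with mean $\alpha$. Hence
$\|X\uno_S\|^2\ge N\max\{\alpha,\alpha^2\}$, and
$$ Q(S)\le N\Big(\frac\alpha2-\max\{\alpha,\alpha^2\}+\frac56\alpha^2\Big)
\le\frac{N\alpha}3 . $$
Equality holds throughout exactly when $S$ is a perfect matching. Over the parts
of a partition, the numbers $\alpha$ sum to $3$. So the maximum modularity
equals $N$ if and only if the three matchings exist.
\end{proof}

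The degree of the polynomial in Theorem \ref{thm:alg} must depend on $k$, unless
$\mathrm{FPT}=\mathrm W[1]$.

\begin{theorem}\label{thm:w1}
Maximizing Newman--Girvan modularity on simple graphs is {\rm W[1]}-hard with
respect to the parameter $\nu_0(\MNG)$.
\end{theorem}

\begin{proof}
Bin packing with sizes in unary is W[1]-hard in the number $b\ge2$ of bins
\cite{JKMS}. Add items of size $1$ until the total size equals the total
capacity. Then add items of size $0$ until the number of items has been
multiplied by $b$. The question becomes whether given integers
$\alpha_1,\dots,\alpha_q\ge0$, with $b$ dividing $q$, can be split into $b$
groups with equal cardinalities and equal sums.

Take a complete multipartite graph on a set $X$, with parts $X_j$ of size
$b\alpha_j+1$. Put $h=|X|$, a multiple of $b$, and $N=10bh^2$. Add disjoint
cliques $K_1,\dots,K_b$ of $N$ nodes each, with no edges between them, and join
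their union $K$ completely to $X$.

Let $\Pi$ be the orthogonal projector on the vectors that vanish on $X$, are
constant on each clique, and sum to zero. This space has dimension $b-1$, and
both $A$ and $\MNG$ act on it as multiplication by $N-1$. A vector $x$
orthogonal to it has equal sums on the cliques, which gives
$x^\T Ax\le(\uno^\T x)^2$. So $\nu_0(A)\le b$, and \eqref{eq:inertia} gives
$\nu_0(\MNG)=b-1$. Therefore
$$ \MNG=(N-1)\Pi-F , $$
where $F$ is positive semidefinite, $F\Pi=O$ and $F\uno=0$.

The entries of $\Pi$ are $(b-1)/(bN)$ within a clique and $-1/(bN)$ between two
cliques. If a partition induces $\{K_1,\dots,K_b\}$ on $K$, the term $(N-1)\Pi$
contributes $Q_0=(b-1)N(N-1)$ to its modularity. Any other partition separates
or joins at least $N-1$ pairs of $K$ wrongly. Its modularity is then at most
$Q_0-2(N-1)^2/(bN)<Q_0-q$.

Now let the parts be $S_1,S_2,\dots$, with $S_c\cap K=K_c$ for $c\le b$. Put
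$\xi_c=\uno_{S_c\cap X}-\uno_X/b$ for $c\le b$, and $\xi_c=\uno_{S_c}$ for
$c>b$. Then $F\uno_{S_c}=F\xi_c$. Let $\xi_{cj}$ be the sum of $\xi_c$ over
$X_j$. The number $t_c=\sum_j\xi_{cj}$ is an integer. Nodes of $X_j$ have degree
$bN+h-|X_j|$, so
$$ \xi_c^\T F\xi_c=\sum_j\xi_{cj}^2+\phi_c,\qquad
\phi_c=\frac{\big(bNt_c+\sum_j(h-|X_j|)\xi_{cj}\big)^2}{\vol G}-t_c^2 . $$
The sum in the numerator has modulus at most $h^2$, and
$\vol G\le bN^2+2bNh+h^2<(bN-h^2)^2$. Hence $\phi_c\ge0$, with equality exactly
when $t_c=0$ and $\sum_j|X_j|\xi_{cj}=0$.

Fix $j$. Put $y_c=|S_c\cap X_j|-\alpha_j$ for $c\le b$, and $y_c=|S_c\cap X_j|$
for $c>b$. These integers sum to $1$, and
$$ \sum_c\xi_{cj}^2=\sum_cy_c^2-\frac2b\sum_{c\le b}y_c+\frac1b\ge1-\frac1b . $$
Equality holds exactly when one $y_c$ with $c\le b$ equals $1$ and all others
vanish. In that case assign item $j$ to group $c$. If equality holds for every
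$j$, the conditions $\phi_c=0$ say that all groups have equal cardinalities and
equal sums. Conversely, every such grouping comes from a partition of this kind.
So the maximum modularity reaches $Q_0-q(1-1/b)$ if and only if the grouping
exists. The graph has polynomial size, and the parameter is $b-1$.
\end{proof}

\section{Conclusions}

For simple graphs, having few modularity eigenvalues above a fixed threshold is
equivalent, up to the values of the constants, to being a block model plus a
matrix with bounded largest eigenvalue. This description determines which
eigenvalues control the size of separated partitions, and up to which threshold
a fixed number of communities can be optimized exactly.

Several questions remain open. We have not optimized the constant $C(\theta)$,
which is large, and we do not know whether the remainder can always be made
quadratic in $\theta$. When the number of communities is unrestricted, the
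complexity for $\sqrt2-1\le\theta<1$ is not decided by Theorems \ref{thm:alg}
and \ref{thm:np}. Finally, our proofs use the zero-one entries of $A$ and do not
cover weighted graphs.

\end{document}
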